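# Asymptotic linear scalarization in finite-dimensional convex multiobjective optimization with countably many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an uncertain multiobjective problem with countably infinitely many scenarios, a convex decision set in $\mathbb R^n$, scenario-dependent ordering cones, and cone-convex objectives that are bounded with respect to the scenario. A recent characterization of its weakly efficient solutions through Banach–Mazur limits is shown to fail already for $n=1$. We replace these limits with sequences of finitely supported weights that escape to infinity, and we require optimality in the lower limit. For solid cones, a point cannot be strictly improved in all scenarios if and only if it is optimal for such a sequence plus a fixed nonzero weight on at most $n$ scenarios. For closed cones, efficiency has a similar characterization, in which the sequence may also use $n$ fixed scenarios. For polyhedral cones, efficiency is characterized by at most $n+1$ successive weighted sums over the decisions that are no worse in all but finitely many scenarios. No continuity, compactness, or qualification condition is needed. The three bounds are attained, and the three characterizations fail on every infinite-dimensional convex decision set.

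**Key words.** uncertainty, multiobjective optimization, efficient solution, linear scalarization, Helly's theorem, convex quadratic Pareto optimization

**MSC codes.** 90C29, 90C17, 90C34, 52A35

## 1. Introduction

When the data of an optimization problem depend on an unknown scenario, decisions can be compared through their expected values, through their worst values, or scenario by scenario. The last option, known as the vector approach, requires neither probabilities nor a pessimistic decision maker. It leads to a vector optimization problem whose image space is infinite dimensional as soon as there are infinitely many scenarios.

Within this approach, Engau and Sigler [7] introduced six solution sets $E_1,\dots,E_6$ for Pareto problems and gave sufficient conditions through weighted sums. Here $E_2$ is the efficient set, and $E_6$ consists of the decisions that cannot be strictly improved in every scenario. Gutiérrez and Hernández [11] extended the theory to ordering cones $D_k$ that depend on the scenario $k\in\mathbb N$. Their main result [11, Theorem 4.12] assumes generalized convexity and that the product cone $P\subseteq\ell_\infty^m$ is solid. It states that the weakly efficient solutions are the minimizers of a summable weighted sum plus a Banach–Mazur limit term.

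Two difficulties remain. First, the necessary condition in that theorem is false as stated (Example 4.1). Its separation argument does yield the classical characterization through arbitrary positive functionals on $\ell_\infty^m$. Second, even these functionals describe only weak efficiency, which merely excludes improvements by a margin that is uniform over all scenarios. They can fail to certify points of $E_2$ and $E_6$ (Example 4.8). Hence, they cannot close the gap between the necessary and the sufficient conditions for $E_6$ in [11, Corollary 4.16].

In this paper we overcome both difficulties for cone-convex objectives on a convex set $X\subseteq\mathbb R^n$. We replace the Banach–Mazur limit with a *tail*, that is, a possibly unbounded sequence of finitely supported weights whose supports escape to infinity. Optimality is understood in the lower limit. The main results are the following.

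- For solid cones $D_k$, the set $E_6$ is characterized by a nonzero weight on at most $n$ scenarios plus a tail (Theorem 4.6(i)). The cone $P$ need not be solid.
- For closed cones (solid whenever interiors are involved), the weighted sum conditions for $E_2,\dots,E_5$ become necessary and sufficient after adding a tail that may also use $n$ fixed scenarios (Theorem 4.6(ii)).
- If these cones are polyhedral, $n+1$ successive ordinary weighted sums suffice, starting from the decisions that are no worse in all but finitely many scenarios (Theorem 4.7).

The bounds $n$, $n$, and $n+1$ are optimal. We also obtain a correct form of [11, Theorem 4.12] for this class of problems (Theorem 4.6(iii)). Our setting is narrower than that of [11], where $X$ is arbitrary. However, the characterizations of $E_2$ and $E_6$ fail on every convex set of infinite dimension (Theorem 4.10).

Let us compare these results with the closest earlier work. For scalar objectives, weak efficiency is covered by the alternative theorem of Bachir and Lyu [1, Theorem 2] for pointwise convergent sequences, and by Hantoute, Kruger, and López [12, Proposition 3.1], who use a nonlinear upper limit term. The strong duality theorem of [12] assumes a Slater condition, which for the inequalities $f(x,k)\le f(x_0,k)$ says precisely that $x_0$ is not weakly efficient. Our treatment of weak efficiency adapts the Helly argument of Bohnenblust, Karlin, and Shapley [2], and we claim no novelty for that method.

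Sequences of multipliers appear in limiting Lagrangians [3] and sequential optimality conditions [13]. For $m=1$, the set $E_2$ corresponds to admissibility in statistics, which was characterized by Stein [15] under a compactness assumption and by Duanmu, Roy, and Schrittesser [6] through nonstandard priors. In these results the varying weights may be placed anywhere. The new point here is that they can be confined to $n$ fixed scenarios and arbitrarily remote ones, and that for $E_6$ only the remote weights vary. Finally, Che, Kim, Kojima, and Ryan [5] characterized Pareto optima of finitely many criteria by successive weighted sums, with at most as many rounds as criteria. Theorem 4.7 is a counterpart for countably many criteria.

Section 2 contains the setting and an intersection lemma. In section 3 we reduce efficiency to $n$ scenarios and the eventual behavior of the others. Section 4 contains the scalarization theorems and their sharpness. In section 5 we apply them to quadratic problems with nonperiodic uncertainty and to countable systems of strict linear inequalities.

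## 2. Preliminaries

We write $\operatorname{int}$, $\operatorname{ri}$, $\operatorname{cl}$, and $\#$ for interior, relative interior, closure, and cardinality, and $\operatorname{cone}$ for the generated convex cone. A set is solid if its interior is nonempty. For a cone $D\subseteq\mathbb R^m$, let
$$D^+:=\{w:\langle w,y\rangle\ge0\ \ \forall y\in D\},\qquad D^{+s}:=\{w:\langle w,y\rangle>0\ \ \forall y\in D\setminus\{0\}\}.$$

We deal with the problem
$$\text{(UP)}\qquad D_k\text{-Minimize } f(x,k)\ \text{ subject to } x\in X,$$
where $f:X\times\mathbb N\to\mathbb R^m$ and $\mathbb N=\{1,2,\dots\}$. As in [11], each $D_k$ is a pointed convex cone different from $\{0\}$ and $\mathbb R^m$, and each trajectory $f^x:=(f(x,k))_k$ belongs to $\ell_\infty^m$. Except in Theorem 4.10, we also assume the following.

**(A)** The set $X\subseteq\mathbb R^n$, $n\ge1$, is convex and every $f(\cdot,k)$ is $D_k$-convex, i.e.,
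$$tf(x,k)+(1-t)f(y,k)-f(tx+(1-t)y,k)\in D_k\quad\text{for all }x,y\in X,\ t\in[0,1].$$

A *weight* is a sequence $\xi=(\xi_k)_k$ with $\xi_k\in D_k^+$ and $\|\xi\|_1:=\sum_k\|\xi_k\|_1<\infty$. Its support is $\operatorname{supp}\xi:=\{k:\xi_k\ne0\}$. The weight equal to $w$ at scenario $k$ and to zero elsewhere is denoted by $w\mathbf 1_k$. Every weight defines a real-valued convex function
$$\Phi_\xi(x):=\sum_{k=1}^\infty\langle\xi_k,f(x,k)\rangle,\qquad x\in X.$$

We fix a norm on the $(n+1)$-dimensional space of affine functions on $\mathbb R^n$. Besides the theorems of Radon, Helly, and Carathéodory, we use the next facts, where $A$ and $C$ are nonempty convex subsets of a Euclidean space.

**(F1)** If $A\subseteq C$ and $A\cap\operatorname{ri}C=\emptyset$, there is an affine function that is zero on $A$, nonnegative on $C$, and positive on $\operatorname{ri}C$ [14, Theorem 11.6].

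**(F2)** If $A\subseteq C$ meets $\operatorname{ri}C$ and $h:C\to\mathbb R$ is convex and nonnegative on $A$, there is an affine function $a$ with $a\le h$ on $C$ and $a\ge0$ on $A$ [14, Corollary 6.5.2 and Theorem 31.1].

**(F3)** If $A$ is polyhedral and $A\cap\operatorname{ri}C=\emptyset$, some hyperplane separates $A$ from $C$ and does not contain $C$ [14, Theorem 20.2].

**(F4)** Let $\mathcal A$ be a convex cone of affine functions containing the constant $-1$, and suppose that $R:=\{x:a(x)\le0\ \forall a\in\mathcal A\}$ is nonempty. Then every affine function that is nonpositive on $R$ belongs to $\operatorname{cl}\mathcal A$ (extended Farkas lemma [10, Chapter 3]).

**(F5)** If finitely many real-valued convex functions on $C$ are nowhere simultaneously negative, some convex combination of them is nonnegative on $C$ [8].

The following lemma takes the place of compactness. Its proof adapts Radon's proof of Helly's theorem.

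**Lemma 2.1.** *Let $U,B_1,B_2,\dots$ be convex subsets of $\mathbb R^n$ such that each point of $U$ lies in all but finitely many $B_k$. If $U\cap\bigcap_kB_k=\emptyset$, then $U\cap\bigcap_{k\in J}B_k=\emptyset$ for some finite set $J$. If, in addition, $\bigcap_kB_k\neq\emptyset$, one can take $\#J\le n$.*

*Proof.* Suppose that no finite $J$ works. For $x\in U$, the set $V(x):=\{k:x\notin B_k\}$ is finite. Hence, we can choose successively $x_1,\dots,x_{n+2}\in U$ such that
$$x_l\in B_k\quad\text{for all }k\in V(x_1)\cup\dots\cup V(x_{l-1}).$$
The sets $V(x_l)$ are pairwise disjoint, so each $B_k$ misses $x_l$ for at most one index $l$. By Radon's theorem, the indices split into two groups whose points have convex hulls with a common point $z\in U$. Each $B_k$ contains all points of one of the groups, and hence it contains $z$. This is a contradiction.

For the last assertion, Helly's theorem gives at most $n+1$ members of the family $\{U\}\cup\{B_k:k\in J\}$ with empty intersection, and $U$ must be one of them. ∎

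## 3. Efficient solutions

Let $P:=\{p\in\ell_\infty^m:p_k\in D_k\ \forall k\}$. We consider the following ordering sets $Q_i\subseteq P$ and classes of weights $\Lambda_i$, numbered as in [7] and [11, Remark 3.2]. *Whenever $i\in\{3,5,6\}$, all cones $D_k$ are assumed to be solid.*

| $i$ | $p\in P$ belongs to $Q_i$ if | a weight $\xi$ belongs to $\Lambda_i$ if |
|---|---|---|
| 2 | $p_k\neq0$ for some $k$ | $\xi_k\in D_k^{+s}$ for all $k$ |
| 3 | $p_k\in\operatorname{int}D_k$ for some $k$ | $\xi_k\ne0$ for all $k$ |
| 4 | $p_k\ne0$ for all $k$ | $\xi_k\in D_k^{+s}$ for some $k$ |
| 5 | $p\in Q_3\cap Q_4$ | $\xi\in\Lambda_3\cup\Lambda_4$ |
| 6 | $p_k\in\operatorname{int}D_k$ for all $k$ | $\xi_k\neq0$ for some $k$ |

In each case,
$$\sum_k\langle\xi_k,p_k\rangle>0\quad\text{for all }\xi\in\Lambda_i,\ p\in Q_i.\tag{3.1}$$

**Definition 3.1.** *A point $x_0\in X$ belongs to $E_i$ if no $x\in X$ satisfies $f^{x_0}-f^x\in Q_i$. When $P$ is solid, $x_0$ is weakly efficient, denoted by $x_0\in\mathrm{WE}(P)$, if no $x\in X$ satisfies $f^{x_0}-f^x\in\operatorname{int}P$.*

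In the notation of [11], $E_2=\mathrm E(P)$, $E_4=\mathrm E(P')$, and $E_6=\mathrm E(\hat P')$. Let $\mathbb B_\infty$ be the closed unit ball of the supremum norm in $\mathbb R^m$. A bounded sequence $p$ lies in $\operatorname{int}P$ exactly when there is $\rho>0$ with $p_k+\rho\mathbb B_\infty\subseteq D_k$ for all $k$. In that case,
$$\langle w,p_k\rangle\ge\rho\|w\|_1\quad\text{for all }k\in\mathbb N,\ w\in D_k^+.\tag{3.2}$$
When these sets are defined, $E_2\subseteq E_6\subseteq\mathrm{WE}(P)$. Notice that solid cones $D_k$ can produce a nonsolid $P$, as happens for $D_k=\{y\in\mathbb R^2:|y_2|\le y_1/k\}$.

From now on, given $x_0\in X$, we write $g(x,k):=f(x,k)-f(x_0,k)$ and $G_\xi:=\Phi_\xi-\Phi_\xi(x_0)$. We also define the convex sets
$$C_k:=\{x\in X:g(x,k)\in-\operatorname{cl}D_k\},\qquad S:=\bigcap_kC_k,\qquad T:=\bigcup_j\bigcap_{k\ge j}C_k,\qquad T_J:=T\cap\bigcap_{k\in J}C_k,$$
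all of which contain $x_0$. Thus, $T=T_\emptyset$ consists of the decisions that are no worse than $x_0$ in all but finitely many scenarios. It does not change when finitely many scenarios are modified or deleted.

**Theorem 3.2.** *Suppose that every $D_k$ is solid and $x_0\in E_6$. Then there is a weight $\xi\ne0$ such that $\#\operatorname{supp}\xi\le n$ and $G_\xi\ge0$ on $T$.*

*Proof.* Let $O_k:=\{x\in X:g(x,k)\in-\operatorname{int}D_k\}$. These sets are convex, none contains $x_0$, and $\bigcap_kO_k=\emptyset$. By (A),
$$z\in O_k,\ y\in C_k,\ t\in(0,1]\ \Longrightarrow\ tz+(1-t)y\in O_k.\tag{3.3}$$
We claim that
$$T\cap\bigcap_{k\in J}O_k=\emptyset\quad\text{for some }J\text{ with }1\le\#J\le n.\tag{3.4}$$
This is clear if some $O_k$ misses $T$. So assume that there is $z_k\in T\cap O_k$ for every $k$, and put $U:=\operatorname{ri}T$.

Let $y\in U$. Choose a simplex $\Sigma\subseteq T$ of the same dimension as $T$ with $y\in\operatorname{ri}\Sigma$. For all large $k$, the set $C_k$ contains the vertices of $\Sigma$, and hence $\Sigma$. We can write $y=tz_k+(1-t)y'$ with $y'\in\Sigma$ and $t\in(0,1]$, so (3.3) gives $y\in O_k$ for all large $k$. Two facts follow. First, $x_0\notin U$. Second, by Lemma 2.1, finitely many of the sets $U\cap O_k$ have empty intersection.

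By (F1), there is an affine function $b$ with $b(x_0)=0$ and $b>0$ on $U$. Define
$$\Gamma_k:=\{v\in\mathbb R^n: b(x_0+v)=1\text{ and }x_0+tv\in U\cap O_k\text{ for some }t>0\}.$$
These are convex subsets of a common hyperplane. If $x\in U\cap O_k$, then $(x_0,x]\subseteq U\cap O_k$ by (3.3). Therefore, finitely many sets $\Gamma_k$ have a common point if and only if the corresponding sets $U\cap O_k$ do. Helly's theorem in dimension $n-1$ now gives $J$ with $1\le\#J\le n$ and $U\cap\bigcap_{k\in J}O_k=\emptyset$.

If there were $x\in T\cap\bigcap_{k\in J}O_k$, then for $y\in U$ and small $t>0$, assumption (A) would give $(1-t)x+ty\in U\cap\bigcap_{k\in J}O_k$. This proves (3.4).

By (A) and (3.4), the set $\{(g(x,k))_{k\in J}:x\in T\}+\prod_{k\in J}D_k$ is convex and disjoint from $-\prod_{k\in J}\operatorname{int}D_k$. Separating these sets yields $(\xi_k)_{k\in J}\neq0$ with $\xi_k\in D_k^+$ and $\sum_{k\in J}\langle\xi_k,g(x,k)\rangle\ge0$ for all $x\in T$. ∎

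**Theorem 3.3.** *Suppose that every $D_k$ is closed and $x_0\in E_i$, where $i\in\{2,3,4,5\}$. Then there are $\xi\in\Lambda_i$ and $J\subseteq\mathbb N$ such that $\#J\le n$ and $G_\xi\ge0$ on $T_J$.*

*Proof.* Take $\bar x\in\operatorname{ri}S$ and let $p:=f^{x_0}-f^{\bar x}$. Then $p\in P\setminus Q_i$. Choose $\xi_k$ with $\|\xi_k\|_1\le2^{-k}$ as follows.

- If $p_k=0$, let $\xi_k\in D_k^{+s}$. This set is nonempty because $D_k$ is closed and pointed.
- If $p_k\ne0$ and $p_k\notin\operatorname{int}D_k$, let $\xi_k\in D_k^+\setminus\{0\}$ satisfy $\langle\xi_k,p_k\rangle=0$.
- If $p_k\in\operatorname{int}D_k$, let $\xi_k=0$.

The table shows that $p\notin Q_i$ implies $\xi\in\Lambda_i$. The convex function $G_\xi$ is nonpositive on $S$ and vanishes at $\bar x\in\operatorname{ri}S$, so it vanishes on $S$. The result follows from Lemma 2.1 with $U=\{x\in T:G_\xi(x)<0\}$ and $B_k=C_k$. ∎

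## 4. Characterizations through linear scalarization

We first show that Banach–Mazur limits do not provide enough scalarizations.

*Example* 4.1. Let $X=\mathbb R$, $m=1$, $D_k=\mathbb R_+$, and $f(x,k)=x^2-s_kx$, where $s_k=1$ for odd $k$ and $s_k=1/k$ for even $k$. Every $x\ne0$ satisfies $f(x,k)>0=f(0,k)$ for large even $k$, so $0\in E_2\subseteq\mathrm{WE}(P)$.

The hypotheses of [11, Theorem 4.12] hold. That theorem asserts that $0$ minimizes $\Phi_\xi(x)+\alpha\operatorname{Lim}(f^x)$ for some weight $\xi$, some $\alpha\ge0$ with $(\xi,\alpha)\neq(0,0)$, and some Banach–Mazur limit $\operatorname{Lim}$. Shift invariance gives $\operatorname{Lim}(s_k)=1/2$, so the derivative of this function at $0$ is
$$-\sum_k\xi_ks_k-\alpha/2<0.$$
Hence the assertion fails. The same example contradicts the necessary conditions in [11, Theorems 4.6, 4.7, and 5.5 and Corollary 4.16].

The error lies in the representation of $(\ell_\infty)^*$ in [11, Lemma 2.3(iii)]. The limit along a free ultrafilter vanishes on $c_0$, but it is not a multiple of a shift-invariant functional.

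We use the following scalarization instead. Its solution concept is modeled on the catching-up criterion of growth theory [9].

**Definition 4.2.** *Let $J\subseteq\mathbb N$ be finite. A $J$-tail is a sequence $\eta=(\eta^j)_j$ of finitely supported weights with*
$$\operatorname{supp}\eta^j\subseteq J\cup\{j,j+1,\dots\}.$$
*A tail is a $J$-tail with $J=\emptyset$. Given a weight $\xi$, we write $x_0\in\operatorname{Sol}(\xi,\eta)$ if $x_0\in X$ and*
$$\liminf_{j\to\infty}\big(\Phi_{\xi+\eta^j}(x)-\Phi_{\xi+\eta^j}(x_0)\big)\ge0\quad\text{for all }x\in X.$$

If $\Phi_{\eta^j}$ converges pointwise to a real-valued function, then $\operatorname{Sol}(\xi,\eta)=\operatorname{argmin}(\Phi_\xi+\lim_j\Phi_{\eta^j})$.

### 4.1. Necessary conditions

The next result replaces the constraint $x\in T_J$ with a $J$-tail. The first case of its proof is an argument of sequential Lagrange multiplier type (compare [3, 13]). The second is a reduction to a face, in the spirit of [4], and it removes all closedness and continuity assumptions.

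**Theorem 4.3.** *Let $J$ be finite and let $\xi$ be a weight with $G_\xi\ge0$ on $T_J$. Then $x_0\in\operatorname{Sol}(\xi,\eta)$ for a $J$-tail $\eta$ with $\#\operatorname{supp}\eta^j\le(n+1)(\dim X+1)$ for all $j$.*

*If $x_0\in\operatorname{ri}X$, one can arrange that $\#\operatorname{supp}\eta^j\le n+1$ and $G_{\xi+\eta^j}\ge c_j$ on $X$, where the functions $c_j$ are affine and $c_j\to0$.*

*Proof.* Let $N_j:=J\cup\{j,j+1,\dots\}$ and $S_j:=\bigcap_{k\in N_j}C_k$. The sets $S_j$ increase to $T_J$. Let $\mathcal A_j$ be the convex cone generated by the affine functions that minorize on $X$ some function $\langle w,g(\cdot,k)\rangle$ with $k\in N_j$ and $w\in D_k^+$. By Carathéodory's theorem,
$$a\in\mathcal A_j\ \Longrightarrow\ a\le G_\theta\text{ on }X\text{ for a weight }\theta\text{ supported on at most }n+1\text{ points of }N_j.\tag{4.1}$$
The closed convex sets $R_j:=\{x\in\mathbb R^n:a(x)\le0\ \forall a\in\mathcal A_j\}$ satisfy
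$$S_j\subseteq R_j\subseteq R_{j+1}\subseteq\operatorname{cl}X,\qquad R_j\cap\operatorname{ri}X\subseteq S_j.\tag{4.2}$$
The inclusion in $\operatorname{cl}X$ follows by taking $w=0$. The last inclusion holds because, at each point of $\operatorname{ri}X$, a convex function agrees with one of its affine minorants. Since $x_0\in R_j$ and $-1\in\mathcal A_j$, fact (F4) applies to $\mathcal A_j$.

We proceed by induction on $\dim X$.

*Case 1: $T_J\cap\operatorname{ri}X\ne\emptyset$.* This case covers $x_0\in\operatorname{ri}X$, and in particular $\dim X=0$. Take $y\in S_{j_0}\cap\operatorname{ri}X$ for some $j_0$. For $j\ge j_0$ and $x\in R_j$, (4.2) gives $(x,y]\subseteq R_j\cap\operatorname{ri}X\subseteq S_j$. Hence, every $R_j$ is contained in $\operatorname{cl}T_J$.

By (F2), there is an affine function $a$ with $a\le G_\xi$ on $X$ and $a\ge0$ on $T_J$. Then $-a\le0$ on $R_j$, and (F4) provides $a_j\in\mathcal A_j$ with $\|a+a_j\|\le1/j$. Let $\eta^j$ be the weight associated with $a_j$ in (4.1). Then $G_{\xi+\eta^j}\ge c_j:=a+a_j$ on $X$, and all assertions follow.

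*Case 2: $T_J\cap\operatorname{ri}X=\emptyset$.* By (4.2), the convex set $\bigcup_jR_j\subseteq\operatorname{cl}X$ misses $\operatorname{ri}X$. By (F1), there is an affine function $b$ that is zero on every $R_j$, nonnegative on $X$, and positive on $\operatorname{ri}X$.

The convex set $X':=\{x\in X:b(x)=0\}$ contains $T_J$ and has smaller dimension than $X$. The induction hypothesis, applied to the restriction of $f$ to $X'$, gives a $J$-tail $(\zeta^j)$ with $\#\operatorname{supp}\zeta^j\le(n+1)\dim X$ and
$$\liminf_jG_{\xi+\zeta^j}(x)\ge0\quad\text{for all }x\in X'.$$

Let $d_j$ be an affine minorant of $G_{\xi+\zeta^j}$ on $X$, and put $M_j:=j(1+\|d_j\|)$. By (F4), there is $a_j\in\mathcal A_j$ with $\|a_j-M_jb\|\le1/j$. Let $\theta^j$ be the weight associated with $a_j$ in (4.1), and define $\eta^j:=\zeta^j+\theta^j$. This is a $J$-tail with the required support size.

For $x\in X'$ we have $G_{\theta^j}(x)\ge a_j(x)\to0$, so $\liminf_jG_{\xi+\eta^j}(x)\ge0$. For $x\in X\setminus X'$ we have $b(x)>0$, so
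$$G_{\xi+\eta^j}(x)\ge d_j(x)+M_jb(x)+(a_j-M_jb)(x)\to+\infty.$$
Thus, $x_0\in\operatorname{Sol}(\xi,\eta)$. ∎

For weakly efficient solutions the tail can be bounded, but the fixed weight may vanish.

**Proposition 4.4.** *Suppose that $P$ is solid and $x_0\in\mathrm{WE}(P)$. Then $x_0\in\operatorname{Sol}(\xi,\eta)$ for a weight $\xi$ and a tail $\eta$ such that*
$$\liminf_j\|\xi+\eta^j\|_1>0,\qquad\sup_j\|\eta^j\|_1<\infty,\qquad\#\operatorname{supp}\xi+\#\operatorname{supp}\eta^j\le n+1\ \text{ for all }j.\tag{4.3}$$

*Proof.* Fix $e\in\operatorname{int}P$ and $\rho>0$ with $e_k+\rho\mathbb B_\infty\subseteq D_k$ for all $k$. Let
$$\Omega:=\{(k,w):w\in D_k^+,\ \langle w,e_k\rangle=1\}.$$
For $\varepsilon>0$, no $x\in X$ satisfies $\langle w,g(x,k)\rangle\le-\varepsilon$ for all $(k,w)\in\Omega$. Otherwise, $-g(x,k)-\varepsilon e_k\in\operatorname{cl}D_k$, and so $-g(x,k)+\frac{\varepsilon\rho}2\mathbb B_\infty\subseteq D_k$ for all $k$, contrary to $x_0\in\mathrm{WE}(P)$.

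Let $(A_j)$ be nonempty compact convex sets increasing to $\operatorname{ri}X$. The compact convex sets $\{x\in A_j:\langle w,g(x,k)\rangle\le-1/j\}$, $(k,w)\in\Omega$, have empty intersection. By Helly's theorem and (F5), there is a weight
$$\lambda^j=\sum_{l=0}^nw_l^j\mathbf 1_{k_l^j}\quad\text{with}\quad w_l^j\in D_{k_l^j}^+,\quad\sum_{l=0}^n\langle w_l^j,e_{k_l^j}\rangle=1,\quad G_{\lambda^j}\ge-1/j\ \text{ on }A_j.$$
We have $\|\lambda^j\|_1\ge1/\|e\|_\infty$, and (3.2) gives $\sum_l\|w_l^j\|_1\le1/\rho$.

For $x\in X$, $y\in\operatorname{ri}X$, and $t\in(0,1)$, the point $(1-t)x+ty$ lies in $\operatorname{ri}X$. Therefore,
$$0\le\liminf_jG_{\lambda^j}((1-t)x+ty)\le(1-t)\liminf_jG_{\lambda^j}(x)+t\|f^y-f^{x_0}\|_\infty/\rho.$$
Letting $t\downarrow0$ gives $\liminf_jG_{\lambda^j}(x)\ge0$.

After passing to a subsequence, we may assume for each $l$ that $w_l^j$ converges and that either $k_l^j$ is constant or $k_l^j\ge j$ for all $j$. Let $\xi$ be the limit of the sum of the terms of the first kind, and let $\eta^j$ be the sum of the remaining terms. Then $\|\lambda^j-\xi-\eta^j\|_1\to0$, and the result follows. ∎

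### 4.2. Sufficient conditions and characterizations

**Lemma 4.5.** *Let $x_0\in\operatorname{Sol}(\xi,\eta)$, where $\eta$ is a $J$-tail. Then:*

(i) *$G_\xi\ge0$ on $T_J$;*

(ii) *if $\xi\in\Lambda_i$, then $x_0\in E_i$;*

(iii) *if $P$ is solid and $\liminf_j\|\xi+\eta^j\|_1>0$, then $x_0\in\mathrm{WE}(P)$.*

*Proof.* (i) If $x\in T_J$, then $G_{\eta^j}(x)\le0$ for all large $j$. Hence, $G_\xi(x)\ge\liminf_jG_{\xi+\eta^j}(x)\ge0$.

(ii) If $f^{x_0}-f^x\in Q_i$, then $x\in S\subseteq T_J$ and $G_\xi(x)<0$ by (3.1). This contradicts (i).

(iii) If $f^{x_0}-f^x\in\operatorname{int}P$, then (3.2) gives $\rho>0$ with $G_{\xi+\eta^j}(x)\le-\rho\|\xi+\eta^j\|_1$ for all $j$. This contradicts $x_0\in\operatorname{Sol}(\xi,\eta)$. ∎

We can now state the main result.

**Theorem 4.6.** *Assume* (A) *and let $x_0\in X$.*

(i) *If every $D_k$ is solid, the following are equivalent:*

- (a) *$x_0\in E_6$;*
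- (b) *$x_0$ minimizes $\Phi_\xi$ on $T$ for a weight $\xi\ne0$ with $\#\operatorname{supp}\xi\le n$;*
- (c) *$x_0\in\operatorname{Sol}(\xi,\eta)$ for a weight $\xi\neq0$ with $\#\operatorname{supp}\xi\le n$ and a tail $\eta$.*

(ii) *Let $i\in\{2,3,4,5\}$. Suppose that every $D_k$ is closed, and also solid if $i\in\{3,5\}$. Then $x_0\in E_i$ if and only if $x_0\in\operatorname{Sol}(\xi,\eta)$ for some $\xi\in\Lambda_i$ and some $J$-tail $\eta$ with $\#J\le n$.*

(iii) *If $P$ is solid, then $x_0\in\mathrm{WE}(P)$ if and only if $x_0\in\operatorname{Sol}(\xi,\eta)$ for a weight $\xi$ and a tail $\eta$ satisfying* (4.3).

*In* (i) *and* (ii)*, each $\eta^j$ can be supported on at most $(n+1)^2$ scenarios, and on at most $n+1$ if $x_0\in\operatorname{ri}X$.*

*Proof.* In (i), the implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a) follow from Theorem 3.2, Theorem 4.3, and Lemma 4.5(ii), respectively. Part (ii) follows in the same way from Theorem 3.3. Part (iii) combines Proposition 4.4 and Lemma 4.5(iii). The support bounds are those of Theorem 4.3. ∎

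Part (i) gives a single necessary and sufficient condition in place of the two conditions of [11, Corollary 4.16]. It also shows that a point of $E_6$ remains in $E_6$ after deleting any finite set of scenarios that avoids $n$ distinguished ones.

For polyhedral cones, and in particular for Pareto problems, finitely many ordinary weighted sums on $T$ suffice. The successive minimization scheme is that of [5].

**Theorem 4.7.** *Assume* (A) *and let $i\in\{2,3,4,5\}$. Suppose that every $D_k$ is polyhedral, and also solid if $i\in\{3,5\}$. Then $x_0\in E_i$ if and only if there are weights $\zeta^1,\dots,\zeta^r$, with $r\le n+1$ and $\zeta^r\in\Lambda_i$, such that $x_0\in K_r$, where*
$$K_0:=T,\qquad K_s:=\operatorname{argmin}\{\Phi_{\zeta^s}(x):x\in K_{s-1}\}.$$
*Moreover, $\zeta^1,\dots,\zeta^{r-1}$ can be supported on a common set of at most $n$ scenarios.*

*Proof.* Suppose that such weights exist and $f^{x_0}-f^x\in Q_i$. Then $x\in K_0$ and $\Phi_{\zeta^s}(x)\le\Phi_{\zeta^s}(x_0)$ for all $s$, so $x\in K_{r-1}$ by induction. By (3.1), $\Phi_{\zeta^r}(x)<\Phi_{\zeta^r}(x_0)$, which is a contradiction.

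Conversely, let $x_0\in E_i$. Theorem 3.3 gives $\xi\in\Lambda_i$ with $G_\xi\ge0$ on $S$. Enumerate the functions $\langle w,g(\cdot,k)\rangle$, where $k\in\mathbb N$ and $w$ runs through a finite generating set of $D_k^+$. Their sublevel sets at level zero have intersection $S$, and each point of $T$ lies in all but finitely many of them. By Lemma 2.1, there are $n$ of these functions, collected in a map $\varphi:X\to\mathbb R^n$, such that
$$x\in T,\ \varphi(x)\le0\ \Longrightarrow\ G_\xi(x)\ge0.\tag{4.4}$$
For $u\in\mathbb R^n_+$, we have $\langle u,\varphi\rangle=G_{\zeta(u)}$ for a weight $\zeta(u)$ supported on the corresponding scenarios.

Suppose that a convex set $K_{s-1}$ with $x_0\in K_{s-1}\subseteq T$ has been constructed. By (4.4) and convexity, the cone
$$C:=\operatorname{cone}\{(\varphi(x),G_\xi(x)):x\in K_{s-1}\}$$
misses the polyhedron $H:=\{(y,t):y\le0,\ t\le-1\}$. By (F3), there are a linear functional $(u,\tau)$ and $\beta\in\mathbb R$ such that the functional is at most $\beta$ on $H$, at least $\beta$ on $C$, and greater than $\beta$ somewhere on $C$. It follows that $(u,\tau)\ge0$, $\beta\ge-\tau$, and
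$$\langle u,\varphi\rangle+\tau G_\xi\ge0\quad\text{on }K_{s-1}.$$

If $\tau>0$, we stop with $\zeta^s:=\xi+\zeta(u/\tau)$. This weight belongs to $\Lambda_i$, because $D_k^{+s}+D_k^+\subseteq D_k^{+s}$ and $D_k^+$ is pointed when $D_k$ is solid.

If $\tau=0$, then $\beta\ge0$, so $\langle u,\varphi\rangle$ is positive somewhere on $K_{s-1}$. We take $\zeta^s:=\zeta(u)$. Then $K_s=\{x\in K_{s-1}:\langle u,\varphi(x)\rangle=0\}$ is convex and contains $x_0$, and
$$\dim\operatorname{span}\varphi(K_s)<\dim\operatorname{span}\varphi(K_{s-1})\le n.$$
This case can therefore occur at most $n$ times, which proves the theorem. ∎

### 4.3. Sharpness

In this subsection, $m=1$ and $D_k=\mathbb R_+$ for all $k$. We first show that unbounded tails cannot be avoided.

*Example* 4.8. Let $X=\mathbb R$ and $f(x,k)=(x^2-x/k)/k$. As in Example 4.1, $0\in E_2\subseteq E_6$. Every trajectory tends to zero, so a bounded tail contributes nothing in the limit. Moreover, $\Phi_\xi'(0)<0$ for every weight $\xi\ne0$. Hence, Theorem 4.6(i)(c) cannot hold with a bounded tail. It does hold with $\xi=\mathbf 1_1$ and $\eta^j=j^2\mathbf 1_j$.

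Every positive functional on $\ell_\infty$ coincides on $c_0$ with a weight. If $0$ minimizes the resulting scalarization, then this weight is zero and the scalarization vanishes on all of $X$. Thus, successive minimizations of such functionals that start from $X$ and retain $0$ never discard a point, although $1\notin E_6$ because $1/2$ is strictly better in every scenario. In particular, $T$ cannot be replaced with $X$ in Theorem 4.7.

*Example* 4.9. Let $X=\mathbb R^n$ and $x_0=0$.

(i) Let $f(x,k)=x_k$ for $k\le n$ and $f(x,k)=-(x_1+\dots+x_n)$ for $k>n$. Then $0\in E_6$ and $T=\{x:x_1+\dots+x_n\ge0\}$. The inequality $G_\xi\ge0$ on $T$ forces $\xi_1=\dots=\xi_n\ge\sum_{k>n}\xi_k$. By Lemma 4.5(i), $n$ scenarios are needed in both (b) and (c) of Theorem 4.6(i).

(ii) Let
$$f(x,1)=x_1^2,\qquad f(x,k)=x_k^2-x_{k-1}\ \ (2\le k\le n),\qquad f(x,n+1)=-x_n,$$
and $f(x,k)=0$ for $k>n+1$. Then $S=\{0\}$, so $0\in E_2$, and $T=\mathbb R^n$.

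Suppose that $l\le n$ and $l\notin J$. For small $t>0$, the point with coordinates $0$ before position $l$ and $t$ from position $l$ onward lies in $T_J$. At this point, $G_\xi\le\xi_lt^2-\xi_{n+1}t$, which is negative for $\xi\in\Lambda_2$ and $t$ small enough. Hence, Theorem 4.6(ii) requires $J\supseteq\{1,\dots,n\}$ for $i=2$.

Concerning Theorem 4.7, let $L_s:=\{x:x_1=\dots=x_s=0\}$ and $L_0:=\mathbb R^n$. Suppose that $s\le n$, $L_{s-1}\subseteq K_{s-1}$, and $0\in K_s$. Evaluation on the coordinate axes gives $\zeta^s_lt^2-\zeta^s_{l+1}t\ge0$ for all $t$ and $s\le l\le n$. Thus, $\zeta^s_{s+1}=\dots=\zeta^s_{n+1}=0$, so that $\zeta^s\notin\Lambda_2$ and $L_s\subseteq K_s$. By induction, $n+1$ rounds are needed.

Finally, the finite dimension of $X$ is indispensable.

**Theorem 4.10.** *Let $X$ be an infinite-dimensional convex subset of a real linear space and let $x_0\in X$. There is a problem* (UP) *with convex quadratic objectives such that $x_0\in E_2$ and $T=X$, but*

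(i) *$x_0\notin\operatorname{Sol}(\xi,\eta)$ for every weight $\xi\ne0$ and every tail $\eta$;*

(ii) *$x_0\notin\operatorname{Sol}(\xi,\eta)$ for every $\xi\in\Lambda_2$, every finite $J$, and every $J$-tail $\eta$.*

*Moreover, no number of rounds as in Theorem* 4.7 *certifies that $x_0\in E_2$.*

*Proof.* Choose linearly independent vectors $v_1,v_2,\dots$ with $x_0+v_k\in X$, extend them to a Hamel basis, and let $\pi_k$ be the coordinate functional of $v_k$. Define
$$f(x,k):=\pi_k(x-x_0)^2-\pi_{k+1}(x-x_0).$$
Every trajectory is finitely supported, so $T=X$. If $f^x\ne0$ and $k$ is the last index with $\pi_k(x-x_0)\ne0$, then $f(x,k)>0$. Hence, $x_0\in E_2$.

Let $x_0\in\operatorname{Sol}(\xi,\eta)$ for a $J$-tail $\eta$, and suppose that $k+1\notin J$. For $t\in(0,1]$, the trajectory of $x_0+tv_{k+1}$ equals $-t$ at $k$, $t^2$ at $k+1$, and zero elsewhere. At this point $G_{\eta^j}\le0$ for large $j$, so $\xi_{k+1}t^2-\xi_kt\ge0$. Dividing by $t$ and letting $t\downarrow0$ gives $\xi_k=0$. This proves (i) and (ii).

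By (i) with $\eta=0$, only the zero weight gives a weighted sum that is minimized on $X$ at $x_0$. The last assertion follows. ∎

## 5. Applications

We give two cases in which the tail reduces to a closed convex cone in a finite-dimensional space.

### 5.1. Convex quadratic Pareto problems with nonperiodic uncertainty

Let $X=\mathbb R^n$, $D_k=\mathbb R^m_+$, and
$$f_l(x,k)=\tfrac12x'A_{l,k}x+a_{l,k}'x+\alpha_{l,k},\qquad l=1,\dots,m,$$
where the coefficients are bounded in $k$ and each $A_{l,k}$ is symmetric and positive semidefinite. The periodic case was treated in [11, Theorem 5.1]. Given $x_0$, define
$$H_{l,k}:=\begin{pmatrix}A_{l,k}&A_{l,k}x_0+a_{l,k}\\(A_{l,k}x_0+a_{l,k})'&0\end{pmatrix},\qquad
\mathcal R:=\bigcap_{j=1}^\infty\operatorname{cl}\big(\mathbb S_+-\operatorname{cone}\{H_{l,k}:l\le m,\ k\ge j\}\big),$$
where $\mathbb S_+$ is the positive semidefinite cone of order $n+1$. For a finitely supported weight $\xi$ with components $\xi_k^l$, let $H_\xi:=\sum_{k,l}\xi_k^lH_{l,k}$.

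**Theorem 5.1.** *We have $x_0\in E_6$ if and only if $H_\xi\in\mathcal R$ for a weight $\xi\ne0$ supported on at most $n$ scenarios.*

*Proof.* With $z=(x-x_0,1)$, we have $2G_\xi(x)=z'H_\xi z$.

Let $x_0\in E_6$. Theorems 3.2 and 4.3 give a weight $\xi\neq0$ on at most $n$ scenarios, a tail $\eta$, and affine functions $c_j\to0$ with $G_{\xi+\eta^j}\ge c_j$. Since $\|z\|_2\ge1$, there are $\varepsilon_j\to0$ such that $2c_j(x)\ge-\varepsilon_j\|z\|_2^2$ for all $x$. By homogeneity and continuity, $H_\xi+H_{\eta^j}+\varepsilon_jI\in\mathbb S_+$. Hence, $H_\xi\in\mathcal R$.

Conversely, if $H_\xi\in\mathcal R$, there is a tail $\eta$ such that the distance from $H_\xi+H_{\eta^j}$ to $\mathbb S_+$ tends to zero. Then $x_0\in\operatorname{Sol}(\xi,\eta)$, and Theorem 4.6(i) applies. ∎

### 5.2. Countable systems of strict linear inequalities

For linear objectives we obtain an extension of Gordan's theorem that needs no closedness assumption.

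**Theorem 5.2.** *Let $(a_k)_{k\in\mathbb N}$ be a sequence in $\mathbb R^n$. The system $\langle a_k,x\rangle<0$, $k\in\mathbb N$, has no solution if and only if there are $\xi_k\ge0$, of which at least one and at most $n$ are nonzero, such that*
$$-\sum_k\xi_ka_k\in\bigcap_{j=1}^\infty\operatorname{cl}\operatorname{cone}\{a_k:k\ge j\}.\tag{5.1}$$

*Proof.* Neither condition changes when the vectors are multiplied by positive numbers, so we may assume that $(a_k)$ is bounded. For $X=\mathbb R^n$, $D_k=\mathbb R_+$, and $f(x,k)=\langle a_k,x\rangle$, the system has no solution exactly when $0\in E_6$. Condition (5.1) says that $\sum_k(\xi_k+\eta_k^j)a_k\to0$ for some tail $\eta$. By Theorem 4.6(i), it implies $0\in E_6$.

Conversely, if $0\in E_6$, Theorems 3.2 and 4.3 give $\xi$ of the required form and a tail $\eta$ such that the linear functions $G_{\xi+\eta^j}$ majorize affine functions $c_j\to0$ on $\mathbb R^n$. A linear function that majorizes an affine one on $\mathbb R^n$ equals its linear part. Hence, $\sum_k(\xi_k+\eta_k^j)a_k\to0$, which is (5.1). ∎

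## References

[1] M. Bachir and R. Lyu, *Alternative theorem for sequences of functions and applications to optimisation*, preprint, arXiv:2412.05614.

[2] H. F. Bohnenblust, S. Karlin, and L. S. Shapley, *Games with continuous, convex pay-off*, in Contributions to the Theory of Games, Vol. I, Princeton University Press, Princeton, NJ, 1950, pp. 181–192.

[3] J. M. Borwein, *The limiting Lagrangian as a consequence of Helly's theorem*, J. Optim. Theory Appl., 33 (1981), pp. 497–513.

[4] J. M. Borwein and H. Wolkowicz, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[5] Y.-K. Che, J. Kim, F. Kojima, and C. T. Ryan, *"Near" weighted utilitarian characterizations of Pareto optima*, Econometrica, 92 (2024), pp. 141–165.

[6] H. Duanmu, D. M. Roy, and D. Schrittesser, *Admissibility is Bayes optimality with infinitesimals*, preprint, arXiv:2112.14257.

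[7] A. Engau and D. Sigler, *Pareto solutions in multicriteria optimization under uncertainty*, European J. Oper. Res., 281 (2020), pp. 357–368.

[8] K. Fan, I. Glicksberg, and A. J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc., 8 (1957), pp. 617–622.

[9] D. Gale, *On optimal development in a multi-sector economy*, Rev. Econom. Stud., 34 (1967), pp. 1–18.

[10] M. A. Goberna and M. A. López, *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998.

[11] C. Gutiérrez and E. Hernández, *Efficient solutions in uncertain multiobjective optimization with countably many scenarios*, SIAM J. Optim., 36 (2026), pp. 409–433.

[12] A. Hantoute, A. Y. Kruger, and M. A. López, *Strong duality in infinite convex optimization*, preprint, arXiv:2507.04217.

[13] V. Jeyakumar, G. M. Lee, and N. Dinh, *New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs*, SIAM J. Optim., 14 (2003), pp. 534–547.

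[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[15] C. Stein, *A necessary and sufficient condition for admissibility*, Ann. Math. Statist., 26 (1955), pp. 518–522.
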